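# Sharp Near-Pure-Pixel Tolerances for the Minimum-Volume Enclosing Simplex in Hyperspectral Unmixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Chi, Huang, and Ma proved that the minimum-volume enclosing simplex (MVES) of noiseless hyperspectral data identifies the endmembers when pure pixels exist. They conjectured that nearly pure pixels should give accurate identification. We determine the worst-case tolerance in this conjecture. Suppose that each of the $N$ endmembers reaches abundance $1-\delta$ in some pixel, the other pixels being arbitrary mixtures. For $N\ge3$ and $\delta\le 1/(100\sqrt N)$, the worst-case $p$-mean endmember error of an MVES, in barycentric coordinates, is $N\delta\max\{\delta,1/N\}^{1/p}$ up to absolute constants. The critical impurity has order $N^{-1/2}$ for the mean error, $N^{-2/3}$ for the root-mean-square error, and $N^{-1}$ for the largest error. If, in addition, the near-pure pixels of each endmember have no contaminant in common, then for $N\ge14$ exact identification is guaranteed if and only if $\delta\le1/(N-1)$. Both results contain the pure-pixel theorem and cover data that are not sufficiently scattered.**

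***Index Terms*—Convex analysis, endmember identifiability, hyperspectral unmixing, minimum-volume enclosing simplex, near-pure pixels.**

## I. Introduction

A pixel of a hyperspectral image usually covers several materials. Hyperspectral unmixing seeks their spectra (the endmembers) and their proportions (the abundances). Under linear mixing the pixels lie in the simplex spanned by the endmembers, and Craig [2] proposed to estimate it by the minimum-volume enclosing simplex (MVES) of the data.

Chan *et al.* [1, Theorem 1] proved that this criterion is exact when every endmember has a pure pixel. Directly after the theorem, they conjectured that pixels within some tolerance of purity should make accurate identification likely.

Later work replaced pure pixels by a geometric condition. Lin *et al.* [3] and Fu *et al.* [4] proved exact identifiability for *sufficiently scattered* abundances; their two conditions are equivalent [5]. The convex hull of the abundances must then contain the ball inscribed in the unit simplex. Near-pure pixels do not ensure this, since their hull need not touch any facet.

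The closest quantitative result is due to Barbarino, Gillis, and Saha [6, Theorem 2], who study a relaxed criterion that lets pixels lie slightly outside the simplex. If impurity $\delta$ is treated as noise and the endmembers are well conditioned, their theorem bounds the error of that criterion by $O(N^{3/2}\delta)$, provided $\delta$ is at most a small multiple of $N^{-3/2}$. Statistical guarantees are also available when the abundances are sampled uniformly [7], [8].

In this paper, we settle the worst-case form of the conjecture of [1]. All results concern global optima for noiseless data.

1. Theorem 1 bounds the $p$-mean error by a constant times $N\delta\max\{\delta,1/N\}^{1/p}$ for $\delta\le1/(100\sqrt N)$. It needs one near-pure pixel per endmember, and no scattering or zero abundances.
2. Theorem 2 gives a matching lower bound. The worst-case error therefore tends to zero exactly when $\delta N^{p/(p+1)}\to0$.
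3. Theorem 3 gives exact identification when the near-pure pixels of each endmember have no common contaminant. Its tolerance is $1/(N+1)$ for $N\ge4$, and the optimal value $1/(N-1)$ for $N\ge14$. Under the same hypothesis, sufficient scattering can already fail at $\delta=(2-\sqrt2+o(1))/N$.

The proofs in [1], [4], and [6] compare the MVES with the true simplex. We start in the same way, but that comparison alone permits errors exponential in $N\delta$. To obtain Theorem 1, we combine it with Klee's centroid condition [9] and with a competing simplex built from the MVES itself. The lower bounds use Lassak's parallelotopes [11]. Theorem 3 uses a refinement of Schinzel's determinant inequality [10] that accounts for overlap between columns.

Section II states the problem, Section III collects the tools, and Section IV proves the three theorems. Section V concludes. We use the following notation.

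| Symbol | Meaning |
|---|---|
| $\mathbf 1$, $e_i$, $I$ | All-one vector, $i$th unit vector, identity matrix |
| $\succeq$ | Componentwise inequality |
| $t^+$, $t^-$ | $\max\{t,0\}$ and $\max\{-t,0\}$ |
| $\Vert X\Vert_1$ | Largest $\ell_1$ norm of a column of $X$ |
| $\operatorname{conv}(X)$ | Convex hull of the columns of $X$ |
| $\mathcal T$ | Unit simplex $\operatorname{conv}(I)$ |

A matrix is *stochastic* if it is nonnegative and its columns sum to one. The *positive* and *negative masses* of a vector $v$ are $\sum_i v_i^+$ and $\sum_i v_i^-$.

## II. Problem Statement and Assumptions

The observed pixels are
$$x[n]=As[n],\qquad n=1,\dots,L,$$
where $A=[a_1,\dots,a_N]$ holds the endmembers and $N\ge2$ is known. As in [1], we assume throughout:

**A1)** $s[n]\succeq0$ for all $n$.

**A2)** $\mathbf 1^Ts[n]=1$ for all $n$.

**A3)** $A$ has full column rank.

For $0\le\delta<1/2$, we consider two relaxations of the pure-pixel assumption. Both reduce to it when $\delta=0$.

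**A4)** (Near-pure pixels) For each $i$, some pixel has $s_i[n]\ge1-\delta$.

**A5)** (No common contaminant) For all $i\ne j$, some pixel has $s_i[n]\ge1-\delta$ and $s_j[n]=0$.

Assumption A5) implies A4). It holds, for example, when each endmember has two near-pure pixels with disjoint sets of contaminants. Its zero pattern is that of the boundary-close condition of Laurberg *et al.* [13].

Write the vertices of a candidate simplex as $\hat a_i=Ab_i$ with $\mathbf 1^Tb_i=1$, and put $B=[b_1,\dots,b_N]$. Its volume is $|\det B|$ times the true volume. With $Q=B^{-1}$, the MVES problem of [1] becomes
$$\boxed{\ \max_Q\ |\det Q|\quad\text{s.t.}\quad \mathbf 1^TQ=\mathbf 1^T,\quad Qs[n]\succeq0\ \ \forall n.\ }\tag{1}$$
Under A4), the near-pure abundance vectors form a strictly diagonally dominant matrix. Hence every enclosing simplex is nondegenerate, and the feasible set of (1) is compact. This set is convex and contains every stochastic matrix, so an optimal $Q$ has $|\det Q|\ge1$. Exact identification means that every optimal $Q$ is a permutation matrix.

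For $1\le p\le\infty$, we measure the error by
$$E_p(B)=\min_\pi\Big(\frac1N\sum_{i=1}^N\|b_{\pi(i)}-e_i\|_1^p\Big)^{1/p},$$
where $\pi$ ranges over permutations and the mean is a maximum when $p=\infty$. This measure does not depend on $A$. It controls the spectral error because $\|\hat a_{\pi(i)}-a_i\|_2\le\|b_{\pi(i)}-e_i\|_1\max_k\|a_k\|_2$.

## III. Some Tools from Convex Analysis

### A. Determinant Inequalities

Schinzel's inequality [10] states that every real square matrix $X$ satisfies
$$|\det X|\le\prod_j\max\Big\{\sum_iX_{ij}^+,\ \sum_iX_{ij}^-\Big\}.\tag{2}$$
The next lemma is a quantitative form of the fact behind [1, Theorem 1].

**Lemma 1 (Distance to a Permutation).** *The rows of a nonsingular stochastic matrix $\Theta$ can be ordered so that*
$$\sum_i(1-\Theta_{ii})\le2\log_2\frac1{|\det\Theta|}.$$
*In particular, $|\det\Theta|\ge1$ only if $\Theta$ is a permutation matrix.*

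*Proof:* Assign each column $\theta_i$ to a row containing its largest entry $t_i$. Among the columns assigned to a given row, choose one with the largest $t_i$ and call it the leader. A leader satisfies $\|\theta_i\|_2^2\le t_i\le2^{-(1-t_i)}$.

Replace each nonleader $\theta_i$, whose leader is $\theta_j$, by $\theta_i-(t_i/t_j)\theta_j$. The determinant is unchanged, and the new column vanishes in the assigned row. On the other rows it is a difference of two nonnegative vectors, each with entries at most $t_i$ and sum at most $1-t_i$. Its squared Euclidean norm is thus at most $2t_i(1-t_i)\le1/2$.

Order the rows so that the assigned entries of the leaders are on the diagonal. Hadamard's inequality then gives $|\det\Theta|^2\le2^{-\sum_i(1-\Theta_{ii})}$. ■

**Lemma 2 (Overlap).** *Let $R$ be a nonnegative square matrix of order at least two, with column sums $c_j\le1$, and let $v\succeq0$. Suppose that for every $k$ there is $u^{(k)}\succeq0$ with*
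$$\mathbf 1^Tu^{(k)}\le1,\qquad u^{(k)}_k=0,\qquad Ru^{(k)}\succeq v.$$
*Then $|\det R|\le(1-\mathbf 1^Tv)\prod_jc_j$.*

*Proof:* The hypothesis gives $\mathbf 1^Tv\le1$, so we may assume that $R$ is nonsingular. Dividing column $j$ by $c_j$ preserves the hypothesis, so we may also assume that $R$ is stochastic. Put $X=R^{-1}$ and $\lambda_k=\max_lX_{kl}^-$. We first show that
$$\Big(1+\sum_k\lambda_k\Big)|\det R|\le1.\tag{3}$$
This is an instance of the monotonicity of mixed volumes, and it has the following direct proof.

The simplex $\mathcal S=\operatorname{conv}(R)$ lies in the unit simplex and has relative volume $|\det R|$. A point $\theta$ has barycentric coordinates $w=X\theta$ with respect to $\mathcal S$. For each $k$ with $\lambda_k>0$, form the pyramid over the facet $w_k=0$ of $\mathcal S$ whose apex is a vertex $e_l$ with $X_{kl}=-\lambda_k$. It lies in the unit simplex and has volume $\lambda_k\operatorname{vol}\mathcal S$.

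At an interior point of this pyramid, there is $t\in(0,1)$ with $w_k=-t\lambda_k$ and $w_j>-t\lambda_j$ for $j\ne k$. Such a point is outside $\mathcal S$, and $k$ is the unique minimizer of $w_j/\lambda_j$ among indices with $\lambda_j>0$. So $\mathcal S$ and the pyramids have disjoint interiors, which proves (3).

Now $Ru^{(k)}-v$ is nonnegative and has sum at most $1-\mathbf 1^Tv$. Hence
$$0=u_k^{(k)}=(Xv)_k+\big(X(Ru^{(k)}-v)\big)_k\ge(Xv)_k-(1-\mathbf 1^Tv)\lambda_k.$$
Summing over $k$ and using $\mathbf 1^TX=\mathbf 1^T$ gives $(1-\mathbf 1^Tv)(1+\sum_k\lambda_k)\ge1$. Together with (3), this proves the lemma. ■

### B. Optimality Conditions

We use Klee's theorem on facet centroids in the following form.

**Lemma 3 (Centroid Condition [9]).** *Let $Q=B^{-1}$ be optimal for (1), and let $g^Ts[n]\ge0$ for all $n$. Then $r=B^Tg$ satisfies $\max_lr_l\le\mathbf 1^Tr$.*

*Proof:* For small $\varepsilon>0$, the matrix $(I-\varepsilon\operatorname{diag}(r)+\varepsilon e_lr^T)Q$ is feasible. The first factor has determinant $1+\varepsilon(r_l-\mathbf 1^Tr)+O(\varepsilon^2)$, which cannot exceed one. ■

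To certify our examples we also need a sufficient condition. It rests on Lassak's theorem [11] that a parallelotope occupies at most the fraction $d!/d^d$ of a $d$-simplex containing it. We give a direct argument that also yields uniqueness.

**Lemma 4 (Parallelotope Certificate).** *Let $B$ be nonsingular with unit column sums, and fix a tree on $\{1,\dots,N\}$. Suppose that each row $r^T$ of $B$ satisfies one of the following:*

- *$r\succeq0$;*
- *for some $j$, the entries of $r$ are nonincreasing along every path leaving $j$, and $\sum_{l\ne j}r_l>0$.*

*Then $\operatorname{conv}(B)$ is the unique MVES of $\mathcal T\cap\operatorname{conv}(B)$.*

*Proof:* After applying $B^{-1}$, we must show that $\mathcal T$ is the unique MVES of $\mathcal K=\{\theta\in\mathcal T:B\theta\succeq0\}$. Consider the Minkowski sum of segments
$$\mathcal Z=\frac1{N-1}\sum_{\{i,j\}\text{ an edge}}[e_i,e_j]\subseteq\mathcal T.$$
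For a row of the second kind, the minimum of $r^T\theta$ on $\mathcal Z$ is $\sum_{l\ne j}r_l/(N-1)>0$. Thus $\mathcal K\supseteq(1-\varepsilon)\mathcal Z+\varepsilon\mathcal T$ for some $\varepsilon\in(0,1)$.

Let $Q$ have unit column sums, with $Q\theta\succeq0$ on $\mathcal K$ and $|\det Q|\ge1$. Define
$$\sigma(\mathcal C)=1-\sum_i\min_{\theta\in\mathcal C}(Q\theta)_i.$$
This is Nevskii's homothety coefficient [12, (1.11)]. It is monotone under inclusion and affine under Minkowski convex combinations. Also $\sigma(\mathcal K)\le1$ and $\sigma([e_i,e_j])=\frac12\|Q(e_i-e_j)\|_1$.

Column operations along the tree turn $Q$ into the $N-1$ edge differences $Q(e_i-e_j)$ and one original column. Add all other rows to the last, expand along it, and apply (2). This gives $|\det Q|\le\prod_{\rm edges}\sigma([e_i,e_j])$. By the arithmetic–geometric mean inequality, $\sigma(\mathcal T)\ge\sigma(\mathcal Z)\ge1$. Since $(1-\varepsilon)\sigma(\mathcal Z)+\varepsilon\sigma(\mathcal T)\le1$, we obtain $\sigma(\mathcal T)=1$.

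The vector $m$ of row minima of $Q$ therefore sums to zero. The matrix $Q-m\mathbf 1^T=(I-m\mathbf 1^T)Q$ is stochastic with determinant $\det Q$, so it is a permutation matrix by Lemma 1. Finally, $\mathcal Z\subseteq\mathcal K$ meets each facet $\theta_j=0$: choose on each edge the endpoint farther from $j$. Feasibility then forces $m\succeq0$, and so $m=0$. ■

## IV. Endmember Identification from Near-Pure Pixels

Throughout this section, put
$$\Delta=N\delta,\qquad \psi_p(N,\delta)=N\delta\,\max\{\delta,1/N\}^{1/p}.$$

### A. Error Bound

**Theorem 1 (Endmember Accuracy).** *Assume A1)–A4) with $\delta\le1/(100\sqrt N)$. Then every MVES satisfies*
$$E_p(B)\le C\,\psi_p(N,\delta)\qquad\text{for all }1\le p\le\infty,$$
*where $C$ is an absolute constant. One may take $C=2\cdot10^5$.*

*Proof:* Let $Q=B^{-1}$ be optimal. The main task is to show that $\|B\|_1=O(1+\Delta)$.

*Step 1: Most columns of $Q$ are close to unit vectors.* Let column $i$ of $P$ be the abundance vector of a near-pure pixel of endmember $i$. Then $\|I-P\|_1\le2\delta$, so
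$$\|P^{-1}\|_1\le\frac1{1-2\delta},\qquad|\det P|\ge(1-2\delta)^N\ge2^{-4\Delta}.$$
The matrix $\Theta=QP$ is stochastic and $|\det\Theta|\ge|\det P|$. By Lemma 1, we may relabel the estimated vertices so that $\sum_k(1-\Theta_{kk})\le8\Delta$.

Moreover, $\|Q\|_1\le1/(1-2\delta)\le2$. Since the columns of $Q$ sum to one, each has negative mass at most $2\delta$.

Put $h_k=e_k-Qe_k$ and $\eta_k=\|h_k\|_1$. From $h_k=(I-\Theta)e_k+Q(P-I)e_k$ we get $\eta_k\le2(1-\Theta_{kk})+4\delta$. Thus
$$\sum_k\eta_k\le20\Delta,\qquad\eta_k\le1+\|Q\|_1\le3.\tag{4}$$
Let $J=\{k:\eta_k>1/2\}$ and let $G$ be its complement. Then $|J|\le40\Delta$.

*Step 2: Bounds on the rows of $B$.* Define
$$\mu_k=\max_lB_{kl},\qquad\nu_k=\max_lB_{kl}^-,\qquad\rho=\max_l\sum_kB_{kl}^-.$$
Since $B\Theta=P$, we have $\mu_k\ge P_{kk}\ge1-\delta$. Lemma 3 with $g=e_k$ bounds $\mu_k$ by the $k$th row sum of $B$, so $\sum_k\mu_k\le N$. It follows that $\sum_k(\mu_k-1)^+\le\Delta$. With (4), this gives
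$$\sum_k\eta_k\mu_k\le23\Delta,\qquad\sum_{k\in J}\mu_k\le41\Delta.\tag{5}$$

Each $h_i$ sums to zero, so its positive and negative masses equal $\eta_i/2$. Hence $Q_{kk}\ge3/4$ for $k\in G$, and $\sum_{k\ne i}Q_{ki}^+\le\eta_i/2$ for all $i$. For $k\in G$, the inequalities $(QB)_{kl}\ge0$ imply
$$\tfrac34\nu_k\le\sum_{i\ne k}\big(Q_{ki}^+\mu_i+Q_{ki}^-\nu_i\big).$$
Write $\nu(G)=\sum_{k\in G}\nu_k$. Summing over $k\in G$, and using $\nu_i\le\rho$ for $i\in J$, gives
$$\tfrac34\nu(G)\le\tfrac{23}2\Delta+2\delta\big(\nu(G)+|J|\rho\big).$$
Since $2\delta\le1/4$ and $\delta\Delta\le10^{-4}$,
$$\nu(G)\le23\Delta+4\delta|J|\rho\le23\Delta+0.016\rho.\tag{6}$$

*Step 3: We show that $\rho\le2500\Delta$.* If $J$ is empty, then $\rho\le\nu(G)\le23\Delta$ by (6). Otherwise $\Delta\ge1/40$. Suppose that $\rho>2500\Delta$, so that $\rho>62$ and $\nu(G)\le0.026\rho$. We construct a smaller enclosing simplex.

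Let column $l$ of $B$ have negative mass $\rho$, and put $r^T=\sum_{k\in J}e_k^TB$. Each entry of $r$ is a partial sum of a column of $B$, so $\|r\|_\infty\le1+\rho$. By (5),
$$r_l\le41\Delta-\rho+\nu(G)\le-0.95\rho.\tag{7}$$

Let $W$ be the stochastic matrix whose $k$th column is $e_k$ for $k\in G$ and $e_l$ for $k\in J$. Put $t=4/\rho$. Then $Q'=(1-t)Q+tW$ is feasible. Its $k$th column is $Qe_k+th_k$ for $k\in G$, and $(1-t)\big(Qe_k+\frac t{1-t}e_l\big)$ for $k\in J$. Therefore
$$\frac{\det Q'}{\det Q}=(1-t)^{|J|}\det\Big(I+tH+\frac t{1-t}e_lr^T\Big),\qquad H=\sum_{k\in G}h_ke_k^TB.\tag{8}$$

By (5) and the bound on $\nu(G)$,
$$\Phi:=\sum_{k\in G}\eta_k\|B^Te_k\|_\infty\le23\Delta+\tfrac12\nu(G)\le\rho/40,$$
so $t\Phi\le0.1$. We have $\|H\|_1\le\Phi$, and for $j\ge1$,
$$|\operatorname{tr}H^j|\le\sum_{k\in G}|e_k^TBH^{j-1}h_k|\le\Phi^j.$$
The power series for $\log\det(I+tH)$ and $(I+tH)^{-1}$ now give
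$$\det(I+tH)\ge1-t\Phi\ge0.9,\qquad\|(I+tH)^{-1}e_l-e_l\|_1\le1/9.$$
By (7),
$$r^T(I+tH)^{-1}e_l\le-0.95\rho+(1+\rho)/9\le-0.8\rho.$$

By the rank-one update formula, the last determinant in (8) equals $\det(I+tH)$ times
$$1+\frac t{1-t}\,r^T(I+tH)^{-1}e_l\le1-3.2=-2.2.$$
Also $(1-t)^{|J|}\ge1-160\Delta/\rho\ge0.9$. Hence $|\det Q'|\ge(0.9)^2(2.2)|\det Q|>|\det Q|$, which contradicts optimality.

*Step 4: The errors.* We have shown that $\|B\|_1=1+2\rho\le1+5000\Delta$. Since $b_k-e_k=Bh_k$,
$$\|b_k-e_k\|_1\le(1+5000\Delta)\eta_k.$$
By (4), the $\eta_k$ have maximum at most $20\min\{1,\Delta\}$ and mean at most $20\delta$. Therefore
$$E_p(B)\le20(1+5000\Delta)\min\{1,\Delta\}^{1-1/p}\delta^{1/p}\le20\cdot5001\,\psi_p(N,\delta).\qquad■$$

For $\delta=0$, Theorem 1 is the pure-pixel theorem of [1]. The constant has not been optimized.

Step 1 also controls the estimated abundances $Qs[n]$, and it needs only $\delta\le1/4$. If $\bar s$ is the mean abundance vector, then (4) gives
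$$\frac1L\sum_n\|Qs[n]-s[n]\|_1\le20N\delta\max_k\bar s_k.$$
In a scene with $\max_k\bar s_k=O(1/N)$, the mean abundance error is thus $O(\delta)$, independently of $N$.

### B. Sharpness of the Error Bound

**Theorem 2 (Matching Lower Bound).** *Let $N\ge3$ and $0<\delta<1/2$. There is a data set satisfying A1)–A4) whose MVES is unique and obeys*
$$E_p(B)\ge\tfrac1{16}\,\psi_p(N,\delta)\qquad\text{for all }1\le p\le\infty.$$

*Proof:* We specify $B$ and take as abundance vectors the vertices of the polytope $\mathcal T\cap\operatorname{conv}(B)$. To check A4), it suffices to exhibit near-pure points of this polytope. Note that a vector with sum one and an entry at most $-\kappa$ has $\ell_1$ distance at least $2\kappa$ from $\mathcal T$.

*Case 1: $\Delta\le4$.* Put $\kappa=(N-2)\delta/2$ and
$$b_1=e_1+\kappa(e_1-e_2),\qquad b_2=e_2,\qquad b_k=(1-\delta)e_k+\delta e_2\quad(k\ge3).\tag{9}$$
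The polytope contains $e_1,e_2,b_3,\dots,b_N$, so A4) holds. The matrix $B$ has determinant $(1+\kappa)(1-\delta)^{N-2}\ne0$. Its only row with a negative entry is $(-\kappa,1,\delta,\dots,\delta)$. Lemma 4 applies with the star centered at $2$, because $(N-2)\delta-\kappa>0$.

The vertex $b_1$ has distance at least $2\kappa\ge\Delta/3$ from $\mathcal T$. Since $\max\{\delta,1/N\}\le4/N$,
$$E_p(B)\ge\tfrac13\Delta N^{-1/p}\ge\psi_p/12.$$

*Case 2: $\Delta>4$.* Put $\kappa=\Delta/4$ and $m=2\lfloor\Delta/8\rfloor$. Partition $\{3,\dots,N\}$ into sets $F_+$ and $F_-$ of size $m/2$ each and a remainder $F_0$. The remainder is nonempty because $N>2\Delta$. With $c=(e_1+e_2)/2$ and $v=e_1-e_2$, set
$$b_1=c+\kappa v,\qquad b_2=c-\kappa v,$$
$$b_k=2e_k-c\pm\kappa v\quad(k\in F_\pm),\qquad b_k=(1-\delta)e_k+\delta c\quad(k\in F_0).$$
The matrix $B$ is block triangular and nonsingular. We have $e_1,e_2\in[b_1,b_2]$. Also $e_k=(b_k+b_2)/2$ for $k\in F_+$, and $e_k=(b_k+b_1)/2$ for $k\in F_-$. Finally $b_k\in\mathcal T$ for $k\in F_0$. So A4) holds.

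Choose $k_0\in F_0$. Form a tree by joining $k_0$ to $1$, to $2$, and to the rest of $F_0$, and then joining all of $F_+$ to $1$ and all of $F_-$ to $2$. Only the first two rows of $B$ have negative entries. On $1,F_+,F_0,2,F_-$, the first row takes the respective values
$$\kappa+\tfrac12,\qquad\kappa-\tfrac12,\qquad\tfrac\delta2,\qquad\tfrac12-\kappa,\qquad-\tfrac12-\kappa.$$
These are nonincreasing along paths leaving $1$. The entries other than the first sum to
$$\frac{1-m+\delta(N-m-2)}2-\kappa\ \ge\ \frac{\Delta-3m/2}2-\frac\Delta4\ \ge\ \frac\Delta{16}>0.$$
The second row is symmetric to the first, so Lemma 4 applies.

Each of the $m+2\ge\Delta/4$ vertices indexed outside $F_0$ has distance at least $2\kappa-1\ge\Delta/4$ from $\mathcal T$. Hence $E_p(B)\ge(\Delta/4)(\delta/4)^{1/p}\ge\psi_p/16$. ■

**Corollary 1 (Critical Impurity).** *Fix $1\le p\le\infty$, let $N\to\infty$, and let $0\le\delta=\delta_N<1/2$. The supremum of $E_p(B)$ over all data satisfying A1)–A4), and all their MVESs, tends to zero if and only if $\delta N^{p/(p+1)}\to0$. For $p=\infty$ the exponent is one.*

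*Proof:* We have $\psi_p=\max\{N\delta^{1+1/p},\,N^{1-1/p}\delta\}$ and $1-1/p\le p/(p+1)$. Thus $\psi_p\to0$ exactly under the stated condition. That condition also gives $\delta\sqrt N\to0$, so Theorem 1 eventually applies. Theorem 2 gives the converse. ■

In both constructions, the endmembers whose estimates lie outside $\mathcal T$ have exactly pure pixels. Their errors are caused by the accumulated impurity of the other endmembers.

Construction (9) also shows why Steps 2 and 3 are needed in Theorem 1. If we take $1+\kappa=(1-\delta)^{-(N-2)}$, the simplex still encloses $e_1,e_2,b_3,\dots,b_N$ and has exactly the true volume. Yet its error grows exponentially with $N\delta$.

### C. Exact Identifiability

By Theorem 2, A4) alone cannot guarantee exact identification for any $\delta>0$. Assumption A5) can.

**Theorem 3 (Endmember Identifiability).** *Assume A1)–A3) and A5). The true endmember simplex is the unique MVES in each of the following cases:*

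*(a) $N\ge4$ and $\delta\le1/(N+1)$;*

*(b) $N\ge14$ and $\delta\le1/(N-1)$.*

*Conversely, if $N\ge4$ and $1/(N-1)<\delta<1/2$, there are data satisfying these assumptions for which the true simplex is not an MVES.*

*Proof:* Increasing $\delta$ weakens A5). We may therefore assume that $\omega:=\delta/(1-\delta)$ equals $1/N$ in case (a) and $1/(N-2)$ in case (b).

Let $Q$ be optimal, with its rows ordered so that $\det Q\ge1$. Let $z_i$ be the negative mass of column $i$, and write
$$Qe_i=(1+z_i)\theta_i-z_i\phi_i.$$
Here $\theta_i$ and $\phi_i$ are probability vectors, with disjoint supports when $z_i>0$. Put
$$\Theta=[\theta_1,\dots,\theta_N],\quad D=|\det\Theta|,\quad y=1-D,\quad d_i=\frac{z_i}{1+z_i},\quad d=\max_id_i.$$
It suffices to show that $d=0$, since $Q$ is then stochastic and Lemma 1 applies.

Let $f(i)\sim\theta_i$ and $g(i)\sim\phi_i$, for $i=1,\dots,N$, be independent random row indices. Set $\operatorname{sgn}f=0$ when $f$ is not a permutation. By multilinearity, $\det\Theta=\mathbb E\operatorname{sgn}f$.

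*Step 1: Negative entries force overlap.* Fix $i$ and put $\xi_i=(1-d)z_i/\omega$. For each $j\ne i$, A5) supplies an abundance vector proportional to $e_i+\omega u$, where $u\succeq0$, $\mathbf 1^Tu\le1$, and $u_i=u_j=0$. Feasibility and the entrywise bound $Q\preceq\Theta/(1-d)$ give
$$Qe_i\succeq-\frac{\omega}{1-d}\,\Theta u,\qquad\text{hence}\qquad\Theta u\succeq\xi_i\phi_i.$$
In particular, $\xi_i\le1$.

If $\Theta_{li}>0$, then $\xi_i\phi_i$ vanishes in row $l$. By Lemma 2, the minor of $\Theta$ without row $l$ and column $i$ has absolute value at most $(1-\xi_i)\prod_{j\ne i}(1-\Theta_{lj})$. Expansion along column $i$ yields
$$D\le(1-\xi_i)\gamma_i,\qquad\gamma_i:=\Pr\{f(j)\ne f(i)\text{ for all }j\ne i\}.\tag{10}$$
Thus $\xi_i\le y$. Choosing $i$ with $d_i=d$, for which $\xi_i=d/\omega$, gives
$$d\le\omega y,\qquad\text{and so}\qquad Nd\le2.\tag{11}$$

*Step 2: A refinement of (2).* We claim that
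$$\det Q\le\big(1-(1-d)y\big)\prod_i(1+z_i).\tag{12}$$
Let $Y$ be the random matrix with columns $e_{f(i)}-d_ie_{g(i)}$. Then $\det Q=\prod_i(1+z_i)\,\mathbb E\det Y$.

If $f(i)=f(j)$ for some $i\ne j$, subtract one of these columns from the other. Inequality (2) then gives $|\det Y|\le d$.

If $f$ is a permutation, then
$$\det Y=\operatorname{sgn}f\cdot\prod_{\mathcal C}\Big(1-\prod_{i\in\mathcal C}d_i\Big),$$
where $\mathcal C$ ranges over the cycles of the map $f^{-1}\circ g$. A fixed point $i$ has $d_i=0$, by the disjointness of the supports. There are at most $N/2$ longer cycles, so the product lies between $1-Nd^2/2\ge1-2d$ and $1$.

In every case, $\det Y\le d+(1-d)\operatorname{sgn}f$. Taking expectations and using $\det\Theta\le D$ proves (12).

*Step 3: Case (a).* By (11), $Nd\le y\le1$. Hence (12) gives
$$\det Q\le\frac{1-Nd+Nd^2}{(1-d)^N}.$$
For $N\ge4$ and $0<d\le1/N$,
$$(1-d)^N\ge1-Nd+\tbinom N2d^2-\tbinom N3d^3>1-Nd+\tfrac23\tbinom N2d^2\ge1-Nd+Nd^2.$$
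Since $\det Q\ge1$, we conclude that $d=0$.

*Step 4: Case (b).* We need a sharper bound on $\sum_i\xi_i$. Let $q_0$ be the probability that $f$ is not a permutation. Let $q_+\ge q_-$ be the probabilities of the two parities of permutations. Then $D=q_+-q_-$ and $y=q_0+2q_-$.

Given an ordered pair of distinct maps, exchange their values at the first index where they differ. This is an involution that preserves the probability of the pair under two independent draws of $f$. It sends two distinct permutations to two nonpermutations. Hence $2q_+q_-\le q_0^2$, and
$$Dq_0=Dy-2Dq_-\ge Dy-q_0^2\ge y-2y^2.$$

Since $\gamma_i(2-\gamma_i)\le1$, (10) implies $1-\xi_i\ge D(2-\gamma_i)$, that is, $\xi_i\le y-D(1-\gamma_i)$. A nonpermutation has at least two colliding indices, so $\sum_i(1-\gamma_i)\ge2q_0$. Therefore
$$\sum_i\xi_i\le Ny-2Dq_0\le(N-2)y+4y^2.$$

We have $z_i=\omega\xi_i/(1-d)$ and $\omega=1/(N-2)$. By (11) and (12),
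$$\log\det Q\le\frac{y+4\omega y^2}{1-\omega y}+\log\big(1-y(1-\omega y)\big).$$
The right side increases with $\omega$, so we may replace $\omega\le1/12$ by $1/12$. The fraction is at most $y+5\omega y^2+5\omega^2y^3/(1-\omega)$. Applying $\log(1-w)\le-w-w^2/2-w^3/3$ with $w=y(1-\omega y)$ gives
$$\log\det Q\le\Big(6\omega-\frac12\Big)y^2+\Big(\frac{5\omega^2}{1-\omega}+\omega-\frac{(1-\omega)^3}3\Big)y^3\le-\frac{y^3}8.$$
Thus $y=0$, and $d=0$ by (11).

*Step 5: The converse.* Consider the $2N-2$ abundance vectors
$$e_1,\qquad e_2,\qquad(1-\delta)e_k+\delta e_1,\qquad(1-\delta)e_k+\delta e_2\qquad(k\ge3).\tag{13}$$
They satisfy A5), and each has a nonnegative inner product with $e_1+e_2-\delta\mathbf 1$. If $Q=I$ is optimal, Lemma 3 gives $1-\delta\le2-N\delta$, that is, $\delta\le1/(N-1)$. ■

Theorem 3 does not follow from the results of [3]–[5]. On the ball inscribed in $\mathcal T$, the minimum of $s_1+s_2$ is
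$$\delta_{\rm ball}=\frac1N\left(2-\sqrt{\frac{2(N-2)}{N-1}}\right)\sim\frac{2-\sqrt2}N.$$
The data (13) have $s_1+s_2\ge\delta$, so they are not sufficiently scattered when $\delta>\delta_{\rm ball}$. For every $N\ge5$ we have $\delta_{\rm ball}<1/(N+1)$. For $N=14$, the number of endmembers in the Cuprite experiment of [1], sufficient scattering can fail at an impurity of $4.6\%$. Theorem 3 guarantees exact identification up to $1/13\approx7.7\%$, and no larger tolerance is valid.

## V. Conclusion

We have determined how much impurity the MVES criterion tolerates in the worst case, for noiseless data and global optima. With one near-pure pixel per endmember, the critical impurity has order $N^{-p/(p+1)}$ for the $p$-mean error. If the near-pure pixels of each endmember have no common contaminant, identification is exact up to the sharp threshold $1/(N-1)$ for $N\ge14$.

Two gaps remain. For $4\le N\le13$, we only locate the exact-identification threshold between $1/(N+1)$ and $1/(N-1)$. For $\delta>1/(100\sqrt N)$, Theorem 2 shows that the worst-case error is bounded away from zero, but we have not proved a matching upper bound.
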